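# Sparsity of optimal plans for the generalized Euler equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every minimizer of Brenier's least action principle for an incompressible fluid in a smooth $d$-dimensional container is concentrated on a set of paths of dimension at most $2d$. The bound is attained, and no regularity of the pressure is assumed. It holds on the whole time interval when the final configuration is a smooth diffeomorphism, and on compact subintervals of $(0,1)$ for arbitrary endpoint data. The proof rests on a quantitative injectivity estimate: a trajectory is an almost Lipschitz function of its positions at two times. In convex containers and on closed manifolds, the estimate also holds for the multi-marginal time discretizations, with constants independent of the number of marginals. We show in addition that almost no trajectory touches the wall of the container.

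## 1. Introduction

Suppose that an ideal incompressible fluid fills a container $X$ with normalized volume $\mu$, and that the particle starting at $x$ must arrive at $g(x)$ at time $1$. Brenier [B89] relaxed the least action principle for this problem by letting particles split and cross. The unknown is a probability measure $\eta$ on paths $\omega:[0,1]\to X$, and one minimizes

$$\int\!\!\int_0^1 \tfrac12|\dot\omega(\tau)|^2\,d\tau\,d\eta(\omega) \tag{1.1}$$

under two constraints:

- *incompressibility*: $\omega(\tau)$ has law $\mu$ for every $\tau$;
- *prescribed endpoints*: $\omega(1)=g(\omega(0))$ almost surely.

The minimizers are generalized solutions of the Euler equations. If $X$ is convex and incompressibility is imposed only at times $0=t_0<\dots<t_N=1$, one obtains the $N$-marginal optimal transport problem with cost

$$c(x_0,\dots,x_{N-1})=\sum_{i=0}^{N-1}\frac{|x_{i+1}-x_i|^2}{2(t_{i+1}-t_i)},\qquad x_N:=g(x_0). \tag{1.2}$$

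Plans for (1.2) live in dimension $Nd$, and plans for (1.1) in infinite dimension, so one would like to know how *sparse* the optimal ones are. For the quadratic barycenter cost, Gangbo and Święch [GS98] proved that the optimal plan is a graph over one marginal. Brizzi, Friesecke and Ried [BFR24] extended this to $h$-barycenters, through an inverse Lipschitz estimate for a map into $\mathbb R^d$ on the support of the plan. They single out the sparsity of optimal plans for the generalized Euler equations as an open question, and suggest that an injectivity estimate could be useful there.

Brenier's examples show that mass does split in (1.1), so the dimension can exceed $d$; see [B89, BFS09, Gw26]. The expected bound is $2d$, because trajectories formally solve $\ddot\omega=-\nabla p(\tau,\omega)$, where $p$ is the pressure. Mérigot and Mirebeau [MM16] obtain this bound from the Cauchy–Lipschitz theorem, assuming that $\nabla p$ is Lipschitz, and relate the dimension of the flow to the accuracy of particle methods. The regularity results of Brenier [B99] and of Ambrosio and Figalli [AF08] are far weaker: they make $\nabla p$ a locally finite measure. For finite $N$ one has the dimension bounds of Pass [Pas12], but these are local statements for a fixed cost and give no estimate as $N\to\infty$. We know of no finite dimension bound for (1.1) in the literature that does not assume regularity of the pressure.

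We prove the bound $2d$ with no such assumption. In the scheme of [BFR24], the role of the barycenter map is taken by

$$\omega\longmapsto(\omega(s),\omega(t)),\qquad 0<s<t<1.$$

Injectivity alone would not suffice, since the graph of a Borel map can have arbitrarily large dimension. We show that, outside a set of arbitrarily small mass, the inverse is Hölder continuous with every exponent below $1$. The result covers

1. problem (1.1) in every smooth container, convex or not, and on every compact Riemannian manifold;
2. its time discretizations in convex containers and on closed manifolds, uniformly in $N$.

The proof uses neither the pressure nor the optimality system. Several of its ingredients have earlier sources. Comparing a minimizer with its volume-preserving deformations in order to control velocity increments is the idea behind Brenier's estimates in [B99]. Ambrosio and Figalli [AF09] used averaging of velocities and the superposition principle to identify Brenier's Lagrangian and Eulerian models. Our count of dyadic scales is related to the logarithmic estimates of Crippa and De Lellis [CDL08], although here there is no Sobolev vector field and no density bound in phase space. For smooth Lagrangians, the prototype of an injectivity estimate on minimizers is Mather's graph theorem [M91].

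Section 2 states the results. Section 3 provides two lemmas on competitors. Section 4 treats the boundary. Section 5 proves the injectivity estimate and the main theorem, and Section 6 shows that the dimension bound is attained.

## 2. Main result

### 2.1. Generalized flows

Let $X\subset\mathbb R^m$ be a compact connected smooth submanifold of dimension $d\ge2$, possibly with boundary, and let $\mu$ be its normalized volume. This includes closures of smooth bounded domains in $\mathbb R^d$ and, by Nash's theorem, all compact connected Riemannian manifolds.

Write $\Omega=C([0,1];X)$ and $e_\tau(\omega)=\omega(\tau)$. Set $A(\omega)=\frac12\int_0^1|\dot\omega|^2d\tau$, with $A=+\infty$ outside $H^1$. Let $\gamma$ be a probability measure on $X\times X$ with both marginals equal to $\mu$, and let $\mathcal T\subset[0,1]$ be a closed set containing $0$ and $1$. We consider

$$\min_{\eta\in\Pi_{\mathcal T}(\gamma)}\int A\,d\eta, \tag{GE}$$

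where

$$\Pi_{\mathcal T}(\gamma):=\{\eta\in\mathcal P(\Omega):\ (e_0,e_1)_\sharp\eta=\gamma,\ \ (e_\tau)_\sharp\eta=\mu\ \text{ for all }\tau\in\mathcal T\}.$$

A minimizer with finite action is called an *optimal flow*. For $\gamma=(\mathrm{Id},g)_\sharp\mu$, the choice $\mathcal T=[0,1]$ gives (1.1), and a finite $\mathcal T$ in a convex container gives (1.2). Throughout, we assume one of the following:

- **(H1)** $\partial X=\emptyset$, or $X$ is a smooth convex body in $\mathbb R^d$; the set $\mathcal T$ is arbitrary.
- **(H2)** $\mathcal T=[0,1]$; the manifold $X$ is arbitrary.

**Definition 2.1.** A nondegenerate compact interval $I$ is *admissible* if $I\subset(0,1)$, or if $I=[0,1]$ and $\gamma=(\mathrm{Id},g)_\sharp\mu$ for a smooth volume-preserving diffeomorphism $g$ of $X$.

We measure distances between paths in the norm

$$\|\delta\|_I:=\sup_I|\delta|+\|\dot\delta\|_{L^2(I)}$$

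of $H^1(I;\mathbb R^m)$. We denote by $\eta_I$ the law of $\omega|_I$ in this space, and we set $\eta_{s,t}:=(e_s,e_t)_\sharp\eta$.

**Theorem 2.2.** *Let $\eta$ be an optimal flow with action at most $\Lambda$. Let $I$ be admissible, let $s<t$ belong to $I\cap(0,1)$, and let $\varepsilon\in(0,1)$. There is a constant $C$ such that the following hold.*

*(i) There is a Borel set $\Gamma_\varepsilon$ with $\eta(\Gamma_\varepsilon)\ge1-\varepsilon$ such that, for all $\omega,\tilde\omega\in\Gamma_\varepsilon$,*

$$\|\omega-\tilde\omega\|_I\le C\rho\,\exp\!\big(C|\log\rho|^{2/3}\big),\qquad \rho:=\max\{|\omega(s)-\tilde\omega(s)|,\,|\omega(t)-\tilde\omega(t)|\}. \tag{2.1}$$

*The right-hand side is understood as $0$ when $\rho=0$.*

*(ii) For every $r\in(0,1]$, some set of $\eta_I$-mass at least $1-\varepsilon$ can be covered by at most $Cr^{-2d}$ sets of diameter at most $r$.*

*(iii) The measure $\eta_I$ is concentrated on a set which has $\sigma$-finite $\mathcal H^{2d}$-measure and packing dimension at most $2d$.*

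*Under (H1), $C$ depends only on $X,I,s,t,\varepsilon,\Lambda$, and on $g$ if $I=[0,1]$. In particular, it does not depend on $\mathcal T$.*

The minimal action increases with $\mathcal T$. Hence one value of $\Lambda$ serves for all discretizations of a problem (1.1) with finite action.

**Corollary 2.3.** *Let $\eta$ be an optimal flow.*

*(a) For all $0<s<t<1$ there is a Borel map $T:X\times X\to\Omega$ with $\omega=T(\omega(s),\omega(t))$ for $\eta$-a.e. $\omega$. Two optimal flows for the same problem which have the same marginal $\eta_{s,t}$ coincide.*

*(b) If $\eta_{s,t}\ll\mu\otimes\mu$ for one pair $0<s<t<1$, then this holds for every such pair.*

*(c) There is a set $\Gamma$ of full mass in which two distinct paths with the same initial point do not meet at any time in $(0,1)$. For each $x\in X$ and each compact interval $I\subset(0,1)$, the family $\{\omega|_I:\omega\in\Gamma,\ \omega(0)=x\}$ has packing dimension at most $d$.*

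The following result is needed in the proof and is of independent interest.

**Theorem 2.4.** *For every optimal flow, almost every path stays in $X\setminus\partial X$ throughout $[0,1]$.*

The dimensions $2d$ and $d$ above cannot be lowered, even for smooth data.

**Proposition 2.5.** *Let $X$ be the closed unit ball of $\mathbb R^d$, let $g=-\mathrm{Id}$, and let $\mathcal T=[0,1]$. There is an optimal flow such that, for every admissible $I$, the measure $\eta_I$ is absolutely continuous on a $2d$-dimensional linear subspace of $H^1(I;\mathbb R^d)$. Its conditional laws given $\omega(0)$ are absolutely continuous on $d$-dimensional affine subspaces.*

We do not know whether the exponential factor in (2.1) can be removed, and we do not claim rectifiability.

### 2.2. Proof strategy

Deform an optimal flow by a random volume-preserving perturbation of size $r$. On average this raises the action by only $O(r^2)$.

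Next, average the velocities of those deformed paths which share both their position at the current time $\tau$ and their position at a fixed time $s$. This preserves the constraints and lowers the action by a conditional variance. By optimality, that variance is $O(r^2)$.

If two paths are $r$-close at times $s$ and $\tau$, their deformations overlap. Their velocities at time $\tau$ therefore differ by at most $r$ times a square-integrable quantity (Lemma 5.1).

This quantity depends on $r$, so Gronwall's lemma does not apply. Instead we count scales. If the distance between two paths doubles $n$ times within unit time, the squared $L^2$ norms belonging to these $n$ scales add up to at least a constant times $n^2$. Their expected sum is only of order $n$, so this rarely happens.

The perturbations act in the interior of $X$. To keep the paths there, we first apply the same averaging argument to a perturbation which folds them at the wall.

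## 3. Preliminaries

We use the superposition principle [AGS, Theorem 8.2.1] in the following form.

**Theorem 3.1.** *Let $(\nu_\tau)_{\tau\in[a,b]}$ be a narrowly continuous curve of probability measures on a Euclidean space. Suppose that $\partial_\tau\nu_\tau+\operatorname{div}(w_\tau\nu_\tau)=0$ for a Borel field $w$ with $\int_a^b\int|w_\tau|^2d\nu_\tau\,d\tau<\infty$. Then there is a random absolutely continuous curve $\kappa$ such that $\kappa(\tau)$ has law $\nu_\tau$ for every $\tau$, and almost surely $\dot\kappa(\tau)=w_\tau(\kappa(\tau))$ for a.e. $\tau$.*

A *competitor* is a random path $\sigma$ whose law belongs to $\Pi_{\mathcal T}(\gamma)$ and which satisfies $\mathbb EA(\sigma)<\infty$. Its *excess* $\operatorname{exc}(\sigma)\ge0$ is $\mathbb EA(\sigma)$ minus the minimum in (GE).

**Lemma 3.2.** *For every competitor $\sigma$ and every $s\in[0,1]$ there is a Borel map $v:[0,1]\times X\times X\to\mathbb R^m$ such that*

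$$\mathbb E\int_0^1\big|\dot\sigma(\tau)-v(\tau,\sigma(s),\sigma(\tau))\big|^2d\tau\le4\operatorname{exc}(\sigma). \tag{3.1}$$

*Proof.* Let $v$ be the conditional expectation of $\dot\sigma(\tau)$ given $(\tau,\sigma(s),\sigma(\tau))$, with respect to $d\tau\otimes\mathbb P$. The laws $\nu_\tau$ of $(\sigma(s),\sigma(\tau))$ solve the continuity equation in $\mathbb R^{2m}$ with field $(0,v)$.

If $s<1$, apply Theorem 3.1 on $[s,1]$. We obtain a random curve $(a,\kappa(\tau))$ whose first component is constant. Almost surely $\kappa$ takes values in $X$, because it does so at rational times. Also $\kappa(s)=a$, because $\nu_s$ is concentrated on the diagonal. Hence $(\kappa(s),\kappa(1))$ has the same law as $(\sigma(s),\sigma(1))$. By the gluing lemma, we may realize $\kappa$ and $\sigma$ on one probability space so that these two pairs are equal.

The path which equals $\sigma$ on $[0,s]$ and $\kappa$ on $[s,1]$ has the same endpoints and the same one-time laws as $\sigma$. Writing $v$ for $v(\tau,\sigma(s),\sigma(\tau))$, we have

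$$\mathbb E\int_s^1|\dot\kappa|^2=\mathbb E\int_s^1|v|^2=\mathbb E\int_s^1|\dot\sigma|^2-\mathbb E\int_s^1|\dot\sigma-v|^2 .$$

The new path is thus a competitor. Since its excess is nonnegative, $\mathbb E\int_s^1|\dot\sigma-v|^2\le2\operatorname{exc}(\sigma)$. The same argument applies on $[0,s]$, and adding the two bounds gives (3.1). ∎

Near an interior point of $X$ there are coordinates in which the volume is Lebesgue measure: replace the last coordinate by a primitive of the volume density. In such coordinates, for $i\ne j$ and a cutoff function $\zeta$, the field

$$\partial_j(\zeta x_j)\,\partial_i-\partial_i(\zeta x_j)\,\partial_j \tag{3.2}$$

is divergence free and compactly supported. It equals $\partial_i$ in the interior of $\{\zeta=1\}$.

**Lemma 3.3.** *Let $K\subset X\setminus\partial X$ be compact. There are smooth divergence-free fields $V_1,\dots,V_q$ with compact support in $X\setminus\partial X$, and constants $r_0,c_0\in(0,1]$, with the following property.*

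*Let $\Phi^y$ be the time-one map of $V^y:=\sum_iy_iV_i$. Let $P_{x,r}$ be the law of $\Phi^y(x)$ when $y$ is uniform in the ball $B_r\subset\mathbb R^q$. If $x,\tilde x\in K$, $0<r\le r_0$ and $|x-\tilde x|\le r$, then $P_{x,r}$ and $P_{\tilde x,r}$ dominate a common positive measure of mass $c_0$.*

*Proof.* Finitely many fields of the form (3.2) span $T_xX$ at every $x\in K$. After multiplying them by a constant, we may assume that for $x\in K$ the image of $B_1$ under $y\mapsto V^y(x)$ contains the ball of radius $10$ in $T_xX$.

Write $y=y'+y''$, with $y''$ in the kernel of this linear map and $y'$ orthogonal to the kernel. We apply the inverse function theorem, uniformly in $x\in K$. For small $r$ and $|y''|\le r/2$, the map $y'\mapsto\Phi^{y'+y''}(x)$ sends $\{|y'|\le r/2\}$ diffeomorphically, with bounded Jacobian, onto a set containing $X\cap B(x,2r)$. Integrating in $y''$ gives $P_{x,r}\ge cr^{-d}\mu$ on $B(x,2r)$.

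Both laws therefore dominate $cr^{-d}\mu|_{B(x,r)}$, whose mass is bounded below. ∎

## 4. Optimal flows avoid the boundary

Theorem 2.4 is a consequence of the following statement.

**Proposition 4.1.** *Let $\eta$ be an optimal flow with action at most $\Lambda$, and let $\varepsilon>0$. There is a compact set $K\subset X\setminus\partial X$ such that*

$$\Omega_K:=\{\omega:\ A(\omega)<\infty,\ \omega([0,1])\subset K\}$$

*has mass at least $1-\varepsilon$. Under (H1), $K$ depends only on $X,\Lambda,\varepsilon$.*

*Proof.* If $\partial X=\emptyset$, take $K=X$. Assume from now on that $\partial X\ne\emptyset$. The constants below depend only on $X$, $\Lambda$ and the time intervals involved, and $r>0$ is small.

*Step 1: the double of $X$.* Near $\partial X$, let $\varrho$ be the Riemannian distance to the boundary and $z\in\partial X$ the foot point. The Riemannian volume is $j(z,\varrho)\,dz\,d\varrho$, with $j(z,0)=1$. Put $u=\int_0^\varrho j(z,\cdot)$.

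Then $(z,u)$ are smooth coordinates in a collar, the volume is $dz\,du$, and along $\{u=0\}$ the metric is the metric of $\partial X$ plus $du^2$. The function $u$ is comparable to the distance from $\partial X$. We extend it smoothly to $X$, keeping it positive in the interior.

Glue two copies of $X$ along the boundary by letting $u$ change sign. This gives a closed smooth manifold $\hat X\supset X$ with a smooth volume. It has a reflection $R$ which exchanges the two copies, and a folding map $F:\hat X\to X$, given in the collar by $F(z,u)=(z,|u|)$. The map $F$ sends the normalized volume to $\mu$.

Let $Q$ be the doubled metric, regarded as a field of quadratic forms. It is continuous, and smooth up to the seam $\{u=0\}$ from either side. For an absolutely continuous curve $\kappa$ in $\hat X$ we have $|(F\circ\kappa)'|^2=Q(\dot\kappa)$ a.e., because $(u\circ\kappa)'=0$ a.e. on $\{u\circ\kappa=0\}$.

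Let $B$ be half the jump of $\partial_uQ$ across the seam. Extend its components independently of $u$, and multiply by an even nonnegative cutoff in $u$ which equals $1$ near $0$. Then

$$Q=Q_0+|u|B,\qquad Q_0\in C^{1,1},\quad B\in C^\infty .$$

The mixed $(z,u)$-components of $Q$ are odd in $u$, so their $u$-derivatives do not jump. Hence $B$ has no mixed components and is invariant under $R$. Its tangential part on the seam is the derivative of the metrics of the inner parallel hypersurfaces, which is nonpositive for a convex body. Consequently

$$B(\xi)\le C|\xi|^2\ \text{ in general},\qquad B(\xi)\le C|du(\xi)|^2\ \text{ if $X$ is convex}. \tag{4.1}$$

*Step 2: a folding competitor.* Let $I,I'\subset(0,1)$ be compact intervals with $I\subset\operatorname{int}I'$. Let $\theta$ be a smooth cutoff supported in $I'$ and equal to $1$ on $I$.

Fix a boundary point. By (3.2), there are a neighbourhood $U\subset\partial X$ of it and a smooth divergence-free field on $\hat X$ which equals $\partial_u$ on $U\times(-u_1,u_1)$ for some $u_1>0$. Denote its flow by $(\Xi^y)_{y\in\mathbb R}$.

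Let $\omega$ have law $\eta$. Independently, let $\hat\omega$ be $\omega$ or $R\omega$ with equal probabilities, and let $y$ be uniform in $[-3r,3r]$. Put

$$\kappa_y(\tau)=\Xi^{\theta(\tau)y}(\hat\omega(\tau)),\qquad\sigma=F\circ\kappa_y .$$

Then $\sigma$ is a competitor with the same endpoints as $\omega$.

Fix $\hat\omega$ and $\tau$, and set $w=1+|\dot\omega(\tau)|^2$. We have

$$Z(y):=Q(\dot\kappa_y)=f_0(y)+|f_1(y)|f_2(y),$$

where $f_0=Q_0(\dot\kappa_y)$, $f_1=u(\kappa_y)$ and $f_2=B(\dot\kappa_y)$. As functions of $y$, $f_1$ has $C^{1,1}$ norm at most $C$, and $f_0,f_2$ have $C^{1,1}$ norms at most $Cw$.

If $|f_1(0)|>C_1r$ for a suitable constant $C_1$, then $f_1$ does not vanish on $[-3r,3r]$, and $Z$ has $C^{1,1}$ norm at most $Cw$ there. Otherwise $|f_1|\le Cr$ on this interval. In that case $|f_1(y)|f_2(y)=|f_1(y)|f_2(0)+O(r^2w)$, and

$$-Cr^2\le\tfrac12\big(|f_1(y)|+|f_1(-y)|\big)-|f_1(0)|\le Cr .$$

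In both cases,

$$\tfrac12\big(Z(y)+Z(-y)\big)-Z(0)\le Cr^2w+Cr\,B(\dot\omega)_+\mathbf 1_{\{u(\omega)\le C_1r\}} .$$

The left-hand side vanishes for $\tau\notin I'$. Since $\eta$ is optimal,

$$\operatorname{exc}(\sigma)\le Cr^2+Cr\int\!\!\int_{I'}B(\dot\omega)_+\mathbf 1_{\{u(\omega)\le C_1r\}}\,d\tau\,d\eta. \tag{4.2}$$

*Step 3: the normal velocity near the wall.* Apply Lemma 3.2 to $\sigma$ with $s=0$, recalling that $\sigma(0)=\omega(0)$.

Suppose that $\tau\in I$, $\hat\omega=\omega$ and $\omega(\tau)=(z,u)\in U\times[0,r]$. For $\lambda\in(0,2r)$, the two parameters $y=-u\pm\lambda$ lie in $[-3r,3r]$. They give the same point $\sigma(\tau)=(z,\lambda)$, and hence the same value of $v$. They give the two velocities $(\dot z,\pm\dot u)$. So the two values of $|\dot\sigma-v|^2$ add up to at least $c|\dot u|^2$.

Average over $\lambda$, integrate in $\tau$ and $\omega$, and cover $\partial X$ by finitely many sets $U$. From (3.1) and (4.2) we obtain

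$$E_I(r):=\int\!\!\int_I|(u\circ\omega)'|^2\mathbf 1_{\{u(\omega)\le r\}}\,d\tau\,d\eta\le Cr^2+Cr\int\!\!\int_{I'}B(\dot\omega)_+\mathbf 1_{\{u(\omega)\le C_1r\}}\,d\tau\,d\eta. \tag{4.3}$$

We also have

$$\eta\{u(\omega(\tau))\le r\}\le Cr\qquad\text{for every }\tau\in[0,1]. \tag{4.4}$$

Under (H2) this follows from incompressibility. If $X$ is convex, almost every path is affine on each component of $[0,1]\setminus\mathcal T$, since otherwise passing to chords would lower the action. The distance to $\partial X$ is concave on $X$. Its value at $\omega(\tau)$ is therefore at least half its value at $\omega(\tau')$, where $\tau'\in\mathcal T$ is nearest to $\tau$. This gives (4.4) in the convex case too.

By (4.1), (4.3), (4.4) and dominated convergence,

$$E_I(r)=o(r)\qquad\text{as }r\to0 .$$

For convex $X$ there is a uniform rate. The first bound in (4.1), together with (4.3) applied to $I'$ and a larger interval, gives $E_{I'}(r)\le Cr$. The second bound in (4.1) then gives

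$$E_I(r)\le Cr^2+CrE_{I'}(C_1r)\le Cr^2 .$$

*Step 4: conclusion.* Fix $\tau_0\in I$. A path which reaches $\{u\le r/2\}$ during $I$ satisfies either $u(\omega(\tau_0))\le r$ or

$$\int_I|(u\circ\omega)'|\,\mathbf 1_{\{u(\omega)\le r\}}\,d\tau\ge r/2 .$$

By (4.4) and the inequalities of Markov and Cauchy–Schwarz,

$$\eta\Big\{\min_Iu(\omega)\le r/2\Big\}\le Cr+C\big(E_I(r)/r\big)^{1/2}. \tag{4.5}$$

The right-hand side tends to $0$. For convex $X$ it is at most $C\sqrt r$.

It remains to treat times near $0$ and $1$. Choose $b>0$ with $\mu\{\operatorname{dist}(\cdot,\partial X)\le2b\}\le\varepsilon/8$. Then choose $\ell\in(0,1/2)$ with $2\Lambda\ell/b^2\le\varepsilon/8$. In time $\ell$ a path moves by at most $(2\ell A(\omega))^{1/2}$. Hence, outside a set of mass $3\varepsilon/8$, paths stay at distance at least $b$ from $\partial X$ during $[0,\ell]\cup[1-\ell,1]$. Applying (4.5) with $I=[\ell,1-\ell]$ and small $r$ completes the proof. ∎

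## 5. Quantitative injectivity and proof of the main result

Fix $\eta,I,s,t$ as in Theorem 2.2, and a compact set $K\subset X\setminus\partial X$. Take $r_0$ from Lemma 3.3 and put $r_k=2^{-k}r_0$. For two paths we write

$$\delta=\omega-\tilde\omega,\qquad\rho=\max\{|\delta(s)|,|\delta(t)|\}.$$

**Lemma 5.1.** *There are Borel functions $G_k:\Omega\times I\to[0,\infty]$, $k\ge0$, such that $Y_k(\omega):=\int_IG_k(\omega,\tau)^2d\tau$ satisfies*

$$\int Y_k\,d\eta\le C_*, \tag{5.1}$$

*and such that, for all $\omega,\tilde\omega\in\Omega_K$ and a.e. $\tau\in I$,*

$$\max\{\rho,|\delta(\tau)|\}\le r_k\quad\Longrightarrow\quad|\dot\delta(\tau)|\le r_k\big(G_k(\omega,\tau)+G_k(\tilde\omega,\tau)\big). \tag{5.2}$$

*The constant $C_*$ depends only on $X,K,I,s,t,\Lambda$, and on $g$ if $I=[0,1]$.*

*Proof.* We construct $G_k$ on $J=I\cap[\frac{s+t}2,1]$, using the position at time $s$. The construction on the rest of $I$ uses the position at time $t$ and follows by reversing time. Put $r=r_k$.

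*Step 1: the competitor.* Choose smooth functions $\chi,\theta:[0,1]\to[0,1]$ with

$$\chi(s)=1,\quad\chi=0\text{ on }J\cup\{0,1\},\qquad\theta=0\text{ near }s,\quad\theta=1\text{ on }J .$$

For $y=(y_0,y_1)\in\mathbb R^q\times\mathbb R^q$, define divergence-free fields $W^y_\tau$ as follows.

- If $I\subset(0,1)$, require $\theta(0)=\theta(1)=0$, and set $W_\tau^y=\chi(\tau)V^{y_0}+\theta(\tau)V^{y_1}$.
- If $I=[0,1]$, require $\theta(0)=1$. Use the same formula, but for $\tau<s$ replace $V^{y_1}$ by its push-forward under $g^{-1}$.

Let $\Psi^y_\tau$ be the time-one map of $W^y_\tau$, with $\tau$ frozen. It preserves $\mu$, it is jointly smooth in $(\tau,y,x)$, and $\Psi^0_\tau=\mathrm{Id}$.

Let $\omega$ have law $\eta$, let $y_0,y_1$ be uniform in $B_r$, and take all three independent. Set

$$\sigma(\tau)=\Psi^y_\tau(\omega(\tau)).$$

Then $\sigma(\tau)$ has law $\mu$ for $\tau\in\mathcal T$. In the first case, $\sigma$ has the same endpoints as $\omega$. In the second case, $\Psi_0^y=g^{-1}\circ\Phi^{y_1}\circ g$ and $\Psi_1^y=\Phi^{y_1}$, so that $\sigma(1)=g(\sigma(0))$. Thus $\sigma$ satisfies the constraints in both cases. Moreover,

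$$\sigma(s)=\Phi^{y_0}(\omega(s)),\qquad\sigma(\tau)=\Phi^{y_1}(\omega(\tau))\quad\text{for }\tau\in J. \tag{5.3}$$

*Step 2: its excess.* Taylor expansion in $y$ gives

$$\dot\sigma=\dot\omega+L(\tau,\omega,\dot\omega)\,y+O\big(|y|^2(1+|\dot\omega|)\big),\qquad|L|\le C(1+|\dot\omega|).$$

Since $y$ has mean zero and is independent of $\omega$, and since $\eta$ is optimal,

$$\operatorname{exc}(\sigma)\le Cr^2,\qquad\mathbb E\int_0^1|\dot\sigma-\dot\omega|^2d\tau\le Cr^2 .$$

Lemma 3.2 therefore provides $v$ with

$$\mathbb E\int_J\big|\dot\omega(\tau)-v(\tau,\sigma(s),\sigma(\tau))\big|^2d\tau\le Cr^2. \tag{5.4}$$

*Step 3: comparison of two paths.* Set $\dot\omega(\tau)=0$ wherever the derivative does not exist. For $\tau\in J$ define

$$G_k(\omega,\tau):=\frac1{c_0^2\,r}\iint|\dot\omega(\tau)-v(\tau,a,x)|\,dP_{\omega(s),r}(a)\,dP_{\omega(\tau),r}(x).$$

By (5.3), (5.4) and Jensen's inequality, $\int\!\int_JG_k^2\,d\tau\,d\eta\le C$.

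Now let $\omega,\tilde\omega\in\Omega_K$ be differentiable at $\tau$, with $|\delta(s)|\le r$ and $|\delta(\tau)|\le r$. By Lemma 3.3, the product measures defining $G_k(\omega,\tau)$ and $G_k(\tilde\omega,\tau)$ dominate a common measure of mass $c_0^2$. Integrating

$$|\dot\delta(\tau)|\le|\dot\omega(\tau)-v(\tau,a,x)|+|\dot{\tilde\omega}(\tau)-v(\tau,a,x)|$$

against this measure gives (5.2). ∎

**Lemma 5.2.** *Let $1\le n\le k$, and let*

$$\Gamma^{k,n}:=\Big\{\omega\in\Omega_K:\ \sum_{j=k-n}^{k-1}Y_j(\omega)<\frac{n^2}{16}\Big\}.$$

*If $\omega,\tilde\omega\in\Gamma^{k,n}$ and $\rho\le r_k$, then $\|\delta\|_I\le(1+n)2^nr_k$.*

*Proof.* Suppose that $|\delta(\tau_*)|>r_{k-n}$ for some $\tau_*\in I$. Moving from $s$ towards $\tau_*$, let $\tau_j$ be the first time at which $|\delta|=r_j$, for $j=k,k-1,\dots,k-n$.

For $k-n\le j<k$, put $\ell_j=|\tau_j-\tau_{j+1}|$. Between these two times $|\delta|\le r_j$. By (5.2) and the Cauchy–Schwarz inequality,

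$$\frac{r_j}2\le r_j\Big(2\ell_j\big(Y_j(\omega)+Y_j(\tilde\omega)\big)\Big)^{1/2}.$$

The intervals do not overlap, so $\sum_j\ell_j\le1$. Hence

$$n^2\le\sum_j\ell_j\cdot\sum_j\frac1{\ell_j}\le8\sum_{j=k-n}^{k-1}\big(Y_j(\omega)+Y_j(\tilde\omega)\big)<n^2,$$

which is a contradiction. Thus $\sup_I|\delta|\le r_{k-n}=2^nr_k$.

Now (5.2) applies with index $k-n$ on all of $I$, and gives

$$\|\dot\delta\|_{L^2(I)}\le r_{k-n}\big(Y_{k-n}(\omega)^{1/2}+Y_{k-n}(\tilde\omega)^{1/2}\big)\le n\,r_{k-n}.\qquad∎$$

**Proof of Theorem 2.2.** By Proposition 4.1, choose $K$ with $\eta(\Omega_K)\ge1-\varepsilon/2$. Under (H1) this choice depends only on $X,\Lambda,\varepsilon$, so all constants below have the stated dependence.

*(i)* By (5.1), the function

$$S(\omega):=A(\omega)+\sum_{j\ge0}(1+j)^{-4/3}Y_j(\omega)$$

has integral at most $\Lambda+4C_*$. Put $M=2(\Lambda+4C_*)/\varepsilon$ and $\Gamma_\varepsilon=\Omega_K\cap\{S\le M\}$. Then $\eta(\Gamma_\varepsilon)\ge1-\varepsilon$, and $\sum_{j<k}Y_j\le Mk^{4/3}$ on $\Gamma_\varepsilon$.

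Let $n_k=\lfloor4\sqrt M\,k^{2/3}\rfloor+1$. There is $k_0=k_0(M)$ such that $n_k\le k$ for $k\ge k_0$. For these $k$ we have $\Gamma_\varepsilon\subset\Gamma^{k,n_k}$.

Take $\omega,\tilde\omega\in\Gamma_\varepsilon$. If $r_{k+1}<\rho\le r_k$ with $k\ge k_0$, then Lemma 5.2 gives

$$\|\delta\|_I\le2\rho\,(1+n_k)2^{n_k}.$$

Since $k\le\log_2(1/\rho)$, this implies (2.1). If $\rho=0$, let $k\to\infty$ in Lemma 5.2. If $\rho>r_{k_0}$, then (2.1) follows from $\|\delta\|_I\le\operatorname{diam}X+2\sqrt{2M}$ after enlarging $C$.

*(ii)* Fix an integer $n\ge\max\{1,32C_*/\varepsilon\}$. By (5.1) and Markov's inequality,

$$\eta(\Gamma^{k,n})\ge1-\frac\varepsilon2-\frac{16C_*}n\ge1-\varepsilon\qquad\text{for every }k\ge n. \tag{5.5}$$

Let $k\ge n$ be the smallest integer with $(1+n)2^nr_k\le r$. Then $r_k\ge cr$, where $c>0$ depends only on $n$ and $r_0$.

Partition $X\times X$ into at most $Cr_k^{-2d}$ Borel sets of diameter at most $r_k$. By Lemma 5.2, the paths in $\Gamma^{k,n}$ which $(e_s,e_t)$ sends into any one of these sets form a set of diameter at most $r$.

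*(iii)* By (i), the set $\{\omega|_I:\omega\in\Gamma_\varepsilon\}$ is the image of a subset of $X\times X$ under a map which is $\alpha$-Hölder for every $\alpha<1$. Its closure therefore has upper box dimension at most $2d$. The union of these closures along a sequence $\varepsilon\to0$ has full mass and packing dimension at most $2d$.

For the statement about $\mathcal H^{2d}$, let

$$\Theta(\omega):=\limsup_{r\to0}r^{-2d}\,\eta_I\big(\overline B(\omega,r)\big).$$

By the $5r$-covering lemma, each set $\{\Theta>1/j\}$ has finite $\mathcal H^{2d}$-measure. It thus suffices to show that $\Theta>0$ almost everywhere.

Suppose not. By Egorov's theorem there are $\varepsilon>0$ and a set $E$ of mass greater than $2\varepsilon$ on which $r^{-2d}\eta_I(\overline B(\omega,r))\to0$ uniformly along $r=2^{-j}$. For these $r$, each covering set in (ii) which meets $E$ lies in a ball of mass $o(r^{2d})$. Hence

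$$\eta_I(E)\le\varepsilon+Cr^{-2d}\,o(r^{2d}),$$

a contradiction. Intersecting $\{\Theta>0\}$ with the set of full mass found above proves (iii). ∎

**Proof of Corollary 2.3.** *(a)* Let $I_j$ be compact intervals which contain $s,t$ and increase to $(0,1)$. Let $\Gamma_j$ be the set given by Theorem 2.2(i) for $I_j$ and $\varepsilon=2^{-j}$. By the Borel–Cantelli lemma, $\Gamma=\liminf_j\Gamma_j$ has full mass.

Two paths in $\Gamma$ which agree at $s$ and $t$ agree on $I_j$ for all large $j$, and hence on $[0,1]$. Thus $(e_s,e_t)$ is injective on the Borel set $\Gamma$, and the Lusin–Souslin theorem provides a Borel inverse $T$. Given two optimal flows, apply this to their average, which is again optimal. Both flows are then the images of their $(s,t)$-marginals under the same map $T$.

*(b)* Suppose that $\eta_{s',t'}=f\,\mu\otimes\mu$, and choose $I\subset(0,1)$ containing $s,t,s',t'$. Given $\varepsilon$, choose $M$ such that $E=\{\omega:f(\omega(s'),\omega(t'))\le M\}$ has mass at least $1-\varepsilon$. Take $n$ as in (5.5).

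Let $D\subset X\times X$ be a Borel set of diameter at most $r_k$. By Lemma 5.2, $(e_{s'},e_{t'})$ sends $\Gamma^{k,n}\cap(e_s,e_t)^{-1}(D)$ into a set of diameter at most $Cr_k$. Hence

$$\eta\big(E\cap\Gamma^{k,n}\cap(e_s,e_t)^{-1}(D)\big)\le CMr_k^{2d},$$

with $C$ independent of $k$. A compact $\mu\otimes\mu$-null set can be covered by $o(r_k^{-2d})$ such sets $D$, because the volume of its $r_k$-neighbourhood tends to $0$. Its $\eta_{s,t}$-mass is therefore at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, inner regularity gives $\eta_{s,t}\ll\mu\otimes\mu$.

*(c)* Let $I\subset(0,1)$. Repeat the proof of Lemma 5.1 with $s=0$, $\chi\equiv0$ and $J=I$, replacing $P_{\omega(s),r}$ by the Dirac mass at $\omega(0)$. This gives (5.1). It also gives the conclusion of (5.2) whenever $\omega(0)=\tilde\omega(0)$ and $|\delta(\tau)|\le r_k$.

For such pairs, Lemma 5.2 holds with $\rho=\min_I|\delta|$: in its proof, start from a minimum point of $|\delta|$ instead of $s$. The proof of Theorem 2.2(i) then yields (2.1) with this $\rho$, for paths with a common initial point.

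Form $\Gamma=\liminf_j\Gamma_j$ from the resulting sets, as in (a). Two paths in $\Gamma$ with a common initial point which meet in $(0,1)$ must then coincide. Finally, within each $\Gamma_j$, the restrictions to $I_j$ of the paths starting at $x$ depend on their position at one time in an $\alpha$-Hölder way, for every $\alpha<1$. This gives the bound $d$. ∎

**Remark 5.3 (approximate minimizers).** Let $\partial X=\emptyset$, and let $\eta\in\Pi_{\mathcal T}(\gamma)$ have action at most $\Lambda$ and within $\beta$ of the minimum. Then (5.4) holds with $C(r^2+\beta)$ on the right, so (5.1) holds whenever $r_k^2\ge\beta$. Theorem 2.2(ii) therefore remains true for $C\sqrt\beta\le r\le1$. Thus every nearly optimal plan, even one with full support, obeys the same $2d$-dimensional covering bound above the resolution $\sqrt\beta$, uniformly in the number of marginals.

## 6. Sharpness of the dimension bound

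The following example is modelled on those of [B89, BFS09]. For $d=2$, its density is the one known in stellar dynamics from Freeman's discs [F66].

**Proof of Proposition 2.5.** For $(x,w)\in\mathbb R^d\times\mathbb R^d$, let $\mathsf G$ be the $2\times2$ Gram matrix of $x$ and $w$. Put

$$\Delta:=\det(\mathrm{Id}-\mathsf G)=(1-|x|^2)(1-|w|^2)-(x\cdot w)^2,$$

$$D:=\{\mathsf G<\mathrm{Id}\}=\{|x|<1,\ \Delta>0\}.$$

The measure $\Delta^{-1/2}\mathbf 1_D\,dx\,dw$ is invariant under the rotations

$$(x,w)\mapsto(x\cos\vartheta+w\sin\vartheta,\ -x\sin\vartheta+w\cos\vartheta),$$

because they preserve Lebesgue measure and conjugate $\mathsf G$ by an orthogonal matrix.

For $0<|x|<1$, split $w$ into its components $w_\parallel$ and $w_\perp$, parallel and orthogonal to $x$. Then

$$\Delta=(1-|x|^2)(1-|w_\perp|^2)-w_\parallel^2 .$$

The integral of $\Delta^{-1/2}\mathbf 1_D$ in $w_\parallel$ equals $\pi$ if $|w_\perp|<1$, and $0$ otherwise. So the measure is finite, and after normalization its $x$-marginal is $\mu$.

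Let $\eta$ be the law of

$$\omega(\tau)=x\cos\pi\tau+w\sin\pi\tau$$

under the normalized measure. These paths lie in $X$ and satisfy $\omega(1)=-\omega(0)$. By rotation invariance, $\omega(\tau)$ has law $\mu$ for every $\tau$.

An $H^1$ path with $\omega(1)=-\omega(0)$ extends to a $2$-periodic function with only odd Fourier modes. Hence

$$\int_0^1|\dot\omega|^2d\tau\ge\pi^2\int_0^1|\omega|^2d\tau,$$

with equality for the paths above. By incompressibility, the mean of the right-hand side is the same for all admissible flows. Thus $\eta$ is optimal.

Since $(x,w)\mapsto\omega|_I$ is linear and injective, both assertions about absolute continuity follow. ∎
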